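# Local Converse Duality of Higher-Order Mond-Weir Type without Convexity: Sharp Dimension Bounds for the Exceptional Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how often higher-order Mond-Weir type converse duality can fail for arbitrary set-valued maps between Euclidean spaces. The dual of order $m\ge2$ is formed with Studniarski sets, and we study its feasible points with zero constraint value. Fix the right-hand side and, for a vector objective, a reference line of objective values. We prove that every such point is a strict local solution of order $m$, except for a set of linear perturbations with zero Hausdorff measure in dimension $n-1+\frac1{m-1}$, where $n$ is the number of variables. If the right-hand side and the line vary in $d\ge1$ dimensions, the exponent becomes $n+d-1+\frac2m$. Both results follow from a Sard type theorem for arbitrary functions, whose exponent is optimal for every order, corank and dimension. For a closed epigraph and a locally minorized objective, we also show that, for almost every perturbation and reference line, the multiplier is unique, the weak adjacent epiderivatives have an explicit form, and the dual characterizes local Benson proper efficiency.

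**Keywords:** set-valued optimization; higher-order Mond-Weir type dual; converse duality; Studniarski sets; Sard theorem; Benson proper efficiency

## 1. Introduction

The dual problem of Mond and Weir [1] has been extended to set-valued optimization with many kinds of higher-order derivatives. The derivatives of Li et al. [2], Chen et al. [3] and Wang et al. [4] depend on lower-order directions. Following Studniarski [5], Anh [6] and He et al. [7] dispensed with these directions. He et al. introduced the $m$th-order weak adjacent epiderivative and proved weak, strong and converse duality under Benson proper efficiency. Their converse theorem assumes generalized cone convexity, monotonicity along rays and a domination property. Its conclusion is the same for every $m$, so it does not show what a higher order gains.

Without convexity, converse duality fails for particular problems at every order, as the odd powers of $x$ show. One should therefore ask how large the set of such problems is, and how it shrinks as $m$ grows. Second-order conditions under almost every perturbation were studied by Spingarn and Rockafellar [8] for smooth data and by Drusvyatskiy, Ioffe and Lewis [9] for semi-algebraic data. Drusvyatskiy and Lewis [10] proved generic nondegeneracy for convex and lower-$C^2$ functions. Bounds on the dimension of the exceptional set are known under smoothness, through Federer's form of Sard's theorem [11, 3.4.3]; see Ichiki [12] for multiobjective problems. For convex functions, they are related to the estimates of singular sets in [13]. The nonsmooth Sard theorems of Azagra et al. [14] concern critical values rather than perturbations.

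In this paper, we answer the question for arbitrary data in finite dimensions. We perturb the objective by a linear form $v\in\mathbb R^n$. The right-hand side and a reference line of objective values range over an affine family of dimension $d\ge0$. We attach to each dual point a corank $k$, and show that converse duality holds at the point when $k=0$. The parameters that admit a dual point of corank at least $k\geq1$ have zero Hausdorff measure in dimension

$$\alpha:=n+d-k+\min\Big\{\frac{2k}{m},\ \frac{k+d}{m-1}\Big\}.\tag{1}$$

This exponent is optimal for all $n,d,k,m$, even for locally Lipschitz data. For $m=2$ the bound is an almost-everywhere statement. Our main concern is $m\ge3$, where each additional order strictly lowers the worst-case dimension. For a closed epigraph and a locally minorized objective, we also compute the epiderivatives of [7] and obtain unique multipliers for almost every parameter.

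Our dual differs from that of [7] in two essential respects. It uses Studniarski sets in place of adjacent sets, and converse duality is stated at the constraint value zero. Examples show that neither change can be omitted. All conclusions are local. We do not claim weak duality or maximality of dual points, which are false in this generality.

Section 2 fixes the notation. Section 3 proves the Sard type theorem and its sharpness. Section 4 derives the duality theorems.

## 2. Preliminaries

Let $X=\mathbb R^n$, $Y=\mathbb R^p$ and $Z=\mathbb R^q$, where $q=0$ is allowed, and let $m\ge2$ be an integer. The cones $C\subseteq Y$ and $D\subseteq Z$ are pointed, closed and convex, with nonempty interior. Their dual cones are $C^+$ and $D^+$, and $C^{+i}$ consists of the functionals that are positive on $C\setminus\{0\}$. Balls $B(x,r)$ are closed. For $E\subseteq X$, $F:E\to2^Y$ and $G:E\to2^Z$, put

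$$\operatorname{epi}(F,G):=\{(x,y,z)\mid x\in E,\ y\in F(x)+C,\ z\in G(x)+D\}.$$

We call $F$ *locally minorized* if each point of $X$ has a neighborhood $U$ with $F(U\cap E)\subseteq\underline y+C$ for some $\underline y\in Y$.

**Definition 1** (see [7]). *Let $(x_0,y_0,z_0)\in\mathcal E\subseteq X\times Y\times Z$. The Studniarski set $S^m_{\mathcal E}(x_0,y_0,z_0)$ consists of all $(u,y,z)$ such that, for some sequence $t_j\to0^+$, there are $(u_j,y_j,z_j)\to(u,y,z)$ with*

$$(x_0+t_ju_j,\ y_0+t_j^my_j,\ z_0+t_j^mz_j)\in\mathcal E.$$

*Requiring this for every sequence $t_j\to0^+$ defines the adjacent set $T^{\flat(m)}_{\mathcal E}(x_0,y_0,z_0)$. For $\mathcal E=\operatorname{epi}(F,G)$, the weak adjacent epiderivative $ED_w^{\flat(m)}(F,G)(x_0,y_0,z_0)(u)$ is the set of weakly efficient points, with respect to $C\times D$, of the section of the adjacent set at $u$.*

We write $\mathcal H^s$ for Hausdorff outer measure and $\dim$ for Hausdorff dimension. We use the following standard facts.

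- **(F1)** $\mathcal H^s$ is continuous along increasing sequences of arbitrary sets [11].
- **(F2)** If $N\subseteq\mathbb R^n\times\mathbb R^d$, $s\ge0$ and $\mathcal H^{n+s}(N)=0$, then the section of $N$ at almost every $v\in\mathbb R^n$ is $\mathcal H^s$-null [11, 2.10.25].
- **(F3)** In a separable metric space, a family of balls with bounded radii has a countable disjoint subfamily whose fivefold enlargements cover its union [15, Theorem 1.2].
- **(F4)** If a compact set carries a probability measure $\mu$ with $\mu(B(x,t))=O(t^s)$ uniformly in $x$, then its dimension is at least $s$ [16].
- **(F5)** A finite convex function on $\mathbb R^n$ has a second-order expansion almost everywhere [17, Theorem 13.51]. A finite function on an open box that is nondecreasing in each coordinate is Fréchet differentiable almost everywhere [18].

## 3. Higher-Order Stationary Points

In this section, $T$ is a Euclidean space and $f:\mathbb R^n\times T\to[-\infty,+\infty]$ is an arbitrary function. Put $f_v(x,\theta):=f(x,\theta)-\langle v,x\rangle$.

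**Definition 2.** *The point $x_0$ is $m$-stationary for $(v,\theta_0)$ if $f(x_0,\theta_0)$ is finite and there is $L\geq0$ such that, for every $\varepsilon>0$,*

$$f_v(x,\theta)\ge f_v(x_0,\theta_0)-\varepsilon|x-x_0|^m-L|\theta-\theta_0|\tag{2}$$

*on some neighborhood of $(x_0,\theta_0)$. It has corank at least $k$ if there are $t_j\to0^+$, linearly independent $u^1,\dots,u^k$, vectors $u_j^i\to u^i$ and points $\theta_j^i=\theta_0+o(t_j^m)$ such that*

$$f_v(x_0+t_ju^i_j,\theta^i_j)\le f_v(x_0,\theta_0)+o(t_j^m),\qquad i=1,\dots,k.\tag{3}$$

The nearly optimal points in (3) may lie in separate wells of $f_v$. We will replace $f$ by one envelope that removes the barriers between such wells at all scales at once. The next lemma then produces a continuous family of almost critical points joining them.

**Lemma 1.** *Let $K\ge1$ and $0<\kappa<1$. There is $\Lambda=\Lambda(m,K,\kappa)\ge1$ with the following property. Let $\psi_\sigma$ be $C^2$ functions on $B(0,2)\subseteq\mathbb R^n$, indexed by a compact metric space, with $\psi_\sigma(\xi)$ and $\nabla\psi_\sigma(\xi)$ continuous in $(\sigma,\xi)$. Let $\Delta\subseteq B(0,1)$ be a simplex. Suppose that there are numbers $R_\sigma\ge1$ such that:*

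*(i) $\Psi:=\max_\sigma\psi_\sigma\ge-K$ on $B(0,2)$;*

*(ii) $\|\nabla^2\psi_\sigma\|\le KR_\sigma^{m-2}$ on $B(0,2)$;*

*(iii) $\psi_\sigma\le K-R_\sigma^m/K$ at the vertices of $\Delta$.*

*Then there is a continuous map $P:\Delta\to B(0,2)$ with $|P(\zeta)-\zeta|\le\kappa$ and*

$$\Lambda(\zeta-P(\zeta))\in\operatorname{conv}\{\nabla\psi_\sigma(P(\zeta))\mid\psi_\sigma(P(\zeta))=\Psi(P(\zeta))\}.$$

**Proof.** The constants $K_i$ below depend only on $m$ and $K$. By (ii), (iii) and Taylor's formula,

$$\psi_\sigma\le K-R_\sigma^m/K+2KR_\sigma^{m-2}\le K_1\quad\text{on }\Delta.$$

Fix $\zeta\in\Delta$, and let $\xi$ minimize $\Psi+\frac\Lambda2|\cdot-\zeta|^2$ on $B(0,2)$. Comparison with $\zeta$ and (i) give $|\xi-\zeta|\le K_2/\sqrt\Lambda$. For large $\Lambda$ this is at most $\kappa$, so $\xi$ is an interior point.

By the first-order condition for a maximum function [17, Theorem 10.31], there is a finite convex combination $\psi=\sum\lambda_i\psi_{\sigma_i}$ with

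$$\psi\le\Psi,\qquad\psi(\xi)=\Psi(\xi),\qquad\nabla\psi(\xi)=\Lambda(\zeta-\xi).$$

Put $R:=(\sum\lambda_iR_{\sigma_i}^m)^{1/m}\ge1$. Jensen's inequality gives $\|\nabla^2\psi\|\le KR^{m-2}$. Expanding $\psi$ at $\xi$ and evaluating at a vertex of $\Delta$, we obtain

$$K-R^m/K\ \ge\ -K-3K_2\sqrt\Lambda-5KR^{m-2}.$$

Hence $R^m\le K_3\sqrt\Lambda$, and so $\|\nabla^2\psi\|\le KK_3\sqrt\Lambda<\Lambda$ for large $\Lambda$.

The function $\psi+\frac\Lambda2|\cdot-\zeta|^2$ is then strictly convex and has zero gradient at $\xi$. It lies below $\Psi+\frac\Lambda2|\cdot-\zeta|^2$ and agrees with it at $\xi$. Thus the minimizer $\xi=:P(\zeta)$ is unique. Uniqueness and compactness imply that $P$ is continuous. □

**Theorem 1.** *Let $\Theta\subseteq T$ be an affine subspace of dimension $d\ge0$, let $1\le k\le n$, and let $\alpha$ be given by (1). The set of $(v,\theta)\in\mathbb R^n\times\Theta$ that admit an $m$-stationary point of corank at least $k$ is $\mathcal H^\alpha$-null.*

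**Proof.** **Step 1. Localization.** Consider the triples $(x,v,\theta)$ such that $\theta\in\Theta$ and $x$ is such a point. Multiplying $t_j$ by a constant, we may assume $|u^i|<1$ in (3). By countable subadditivity, it suffices to treat a set $\Gamma$ of triples, of diameter at most $1$, for which there is one integer $L\ge3$ with the following properties:

- each triple satisfies Definition 2 with the constant $L$;
- for each triple, $\operatorname{conv}\{0,u^1,\dots,u^k\}$ contains a $k$-dimensional ball of radius $3/L$;
- inequality (2) with $\varepsilon=1$, based at any triple of $\Gamma$, holds at the $(x,\theta)$ of every other triple.

In this proof, constants implicit in $\lesssim$ depend only on $n,d,m,L$. Fix a small $\varepsilon\le1/(2m^2)$. For $0<\eta\le1/5$, let $\Gamma_\eta$ consist of the triples of $\Gamma$ for which (2) holds whenever $|x-x_0|\le5\eta$ and $|\theta-\theta_0|\le5\eta$. These sets increase to $\Gamma$ as $\eta\downarrow0$.

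Divide $\Gamma_\eta$ into $\lesssim\eta^{-n-2d}$ pieces, on each of which $v+3x$ varies by at most $\eta$ and $\theta$ by at most $\eta^2/L$. For two triples in one piece, adding the two inequalities (2) gives

$$\langle v-\bar v,x-\bar x\rangle\ge-2|x-\bar x|^2-2\eta^2.$$

Therefore $\eta|x-\bar x|\ge|x-\bar x|^2-2\eta^2$, and so

$$|x-\bar x|\le2\eta,\qquad|v-\bar v|\le7\eta.$$

We will show that the projection $N$ of each piece to $\mathbb R^n\times\Theta$ satisfies

$$\mathcal H^\alpha(N)\lesssim\varepsilon^{1/m}\eta^{n+2d}.\tag{4}$$

Summing over the pieces, letting $\eta\downarrow0$ by (F1), and then letting $\varepsilon\downarrow0$ will prove the theorem.

**Step 2. The envelope.** Fix a piece and a triple $(\bar x,\bar v,\bar\theta)$ in it. Put $B:=B(\bar x,3\eta)$ and $B':=B(\bar\theta,2\eta^2)\subseteq T$. By (2), the quadruples $(x,v,\theta,f(x,\theta))$ arising from the piece form a bounded set. Let $S$ be its closure. For $\sigma=(x_\sigma,v_\sigma,\theta_\sigma,s_\sigma)\in S$, define

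$$\varphi_\sigma(x,\theta):=s_\sigma+\langle v_\sigma,x-x_\sigma\rangle-2\varepsilon|x-x_\sigma|^m-L|\theta-\theta_\sigma|,\qquad h:=\max_{\sigma\in S}\varphi_\sigma.$$

The factor $2$ leaves a margin. By (2) and continuity in $\sigma$,

$$\varphi_\sigma(x,\theta)+\varepsilon|x-x_\sigma|^m\le f(x,\theta)\quad\text{on }B\times B',\qquad\sigma\in S.\tag{5}$$

Since $\varepsilon\le1/(2m^2)$, each $\varphi_\sigma(\cdot,\theta)+\frac12|\cdot|^2$ is convex on $B$. We use Minty's parametrization, as in [10], and set

$$J(w,\theta):=\operatorname*{argmin}_{x\in B}\{h(x,\theta)+|x|^2-\langle w,x\rangle\},\qquad\pi(w,\theta):=w-2J(w,\theta).$$

By strong convexity, $J$ is single-valued, continuous and $1$-Lipschitz in $w$. Thus $\pi$ is continuous and $3$-Lipschitz in $w$. Put $\Omega:=B(\bar v+2\bar x,12\eta)$.

**Step 3. A volume estimate.** For $r>0$ write $\rho:=\varepsilon r^{m-1}$ and $\delta:=\varepsilon r^m$. Let $(x_0,v_0,\theta_0)$ belong to the piece. We claim that, for a constant $\Lambda=\Lambda(m,L)$, there are arbitrarily small $r$ such that

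$$\mathcal H^n\{w\in\Omega\mid|\pi(w,\theta)-v_0|\le(\Lambda+3)\rho\}\gtrsim r^k\rho^{n-k}\quad\text{whenever }|\theta-\theta_0|\le\delta.\tag{6}$$

Take $r=t_j$ in (3), with $j$ so large that $5r\le\eta$ and $\delta\le\eta^2$, and that both $o(t_j^m)$ terms in Definition 2 are at most $\delta$. With $\kappa:=1/L$, we may also assume that $\Delta:=\operatorname{conv}\{0,u_j^1,\dots,u_j^k\}$ lies in $B(0,1)$ and contains a $k$-dimensional ball $\Delta'$ of radius $2\kappa$. Fix $\theta$ as in (6), and put

$$\psi_\sigma(\xi):=\frac{\varphi_\sigma(x_0+r\xi,\theta)-f(x_0,\theta_0)-r\langle v_0,\xi\rangle}{\delta},\qquad R_\sigma:=2+\frac{|x_\sigma-x_0|}{r}.$$

The index belonging to $(x_0,v_0,\theta_0)$ shows that $\max_\sigma\psi_\sigma\ge-2^{m+1}-L$ on $B(0,2)$. Direct differentiation gives $\|\nabla^2\psi_\sigma\|\le2m^2R_\sigma^{m-2}$ there. Since $\varphi_\sigma$ is $L$-Lipschitz in $\theta$, (3) and (5) give

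$$\psi_\sigma\le1+2L-\max\{0,R_\sigma-3\}^m$$

at each vertex of $\Delta$. Hence Lemma 1 applies with $K=K(m,L)$. Let $\Lambda$ and $P$ be given by it. As $\Lambda$ does not depend on $\varepsilon$, we may assume $\varepsilon\le1/\Lambda$.

For $\zeta\in\Delta$, set

$$x:=x_0+rP(\zeta),\qquad g:=v_0+\Lambda\rho(\zeta-P(\zeta)),\qquad w(\zeta):=g+2x.$$

Some convex combination $\varphi$ of the functions $\varphi_\sigma(\cdot,\theta)$ touches $h(\cdot,\theta)$ from below at $x$, with gradient $g$. Since $\varphi+|\cdot|^2$ is convex on $B$, it follows that $J(w(\zeta),\theta)=x$. Thus $\pi(w(\zeta),\theta)=g$, and $|g-v_0|\le\Lambda\rho$.

Moreover, $w(\zeta)=v_0+2x_0+2r\tilde P(\zeta)$, where

$$\tilde P(\zeta):=P(\zeta)+\frac{\Lambda\rho}{2r}(\zeta-P(\zeta)).$$

This point lies between $P(\zeta)$ and $\zeta$, so $|\tilde P(\zeta)-\zeta|\le\kappa$.

Let $\Pi$ be the orthogonal projection onto the span of $\Delta$. If $\zeta^*\in\Delta'$ is within $\kappa$ of the center of $\Delta'$, then $\zeta\mapsto\zeta^*+\zeta-\Pi\tilde P(\zeta)$ maps $\Delta'$ into itself. Brouwer's theorem gives $\zeta^*\in\Pi\tilde P(\Delta)$. Hence $\Pi w(\Delta)$ contains a $k$-dimensional ball of radius $2\kappa r$. By Fubini's theorem, the $\rho$-neighborhood of $w(\Delta)$ has volume $\gtrsim r^k\rho^{n-k}$. This neighborhood lies in $\Omega$, and $|\pi-v_0|\le(\Lambda+3)\rho$ on it. This proves (6).

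**Step 4. Covering.** The box $B(v_0,(\Lambda+3)\rho)\times(B(\theta_0,\delta)\cap\Theta)$ is a ball of radius $r$ for the metric

$$\max\Big\{\Big(\frac{|v-\tilde v|}{(\Lambda+3)\varepsilon}\Big)^{1/(m-1)},\ \Big(\frac{|\theta-\tilde\theta|}{\varepsilon}\Big)^{1/m}\Big\}.$$

By (F3), there are disjoint boxes satisfying (6), with radii $r_i$ as small as we wish, whose fivefold enlargements cover $N$. Their preimages under $(w,\theta)\mapsto(\pi(w,\theta),\theta)$ in $\Omega\times(B'\cap\Theta)$ are disjoint. Integrating (6) over $\theta$ therefore gives

$$\sum_i\mu_i\lesssim\eta^{n+2d},\qquad\text{where }\mu_i:=r_i^k\rho_i^{n-k}\delta_i^d.$$

The $i$th enlarged box has diameter $\lesssim\rho_i$. It can also be covered by $\lesssim r_i^{-n}$ sets of diameter $\delta_i$. Finally,

$$\rho_i^{\,n+d-k+\frac{k+d}{m-1}}=\varepsilon^{\frac{k+d}{m-1}}\mu_i,\qquad r_i^{-n}\delta_i^{\,n+d-k+\frac{2k}m}=\varepsilon^{\frac{2k}m}\mu_i.$$

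Using the cover that corresponds to the minimum in (1), we obtain (4). □

**Remark 1.** For $d=0$ we have $\alpha=n-k+k/(m-1)$. This is the exponent in Federer's theorem [11, 3.4.3] for the values of $\nabla f$ at points where the Hessian has corank at least $k$, when $f$ is of class $C^m$. Theorem 1 concerns only $m$-stationary points, but it needs no regularity of $f$.

We next show that $\alpha$ cannot be lowered. The construction is modeled on the lower bound in Jarník's theorem on well approximable numbers (see [16]). For $x\in\mathbb R^n$, let $x'$ denote its first $k$ coordinates.

**Theorem 2.** *Let $1\le k\le n$ and $d\ge0$. There are a locally Lipschitz function $\tilde f:\mathbb R^n\times\mathbb R^d\to\mathbb R$, with arbitrarily small Lipschitz constant in $\theta$, and a compact set $W\subseteq[0,1]^{k+d}$ with $\dim W\ge\alpha-(n-k)$, such that the following holds. If $(v',\theta_0)\in W$, then*

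$$\tilde f_v(x,\theta)\ge\tilde f_v(v,\theta_0)-o(|x-v|^m+|\theta-\theta_0|)\quad\text{as }(x,\theta)\to(v,\theta_0).\tag{7}$$

*Moreover, $x=v$ has corank at least $k$ and is not a local minimizer of $\tilde f_v(\cdot,\theta_0)$.*

**Proof.** Let $j_0$ be large. For $j\ge j_0$, put

$$r_j:=2^{-j!},\quad\varepsilon_j:=2^{-j},\quad\rho_j:=\varepsilon_jr_j^{m-1},\quad\delta_j:=\varepsilon_jr_j^m,\quad N_j(\xi):=\operatorname{dist}(\xi,r_j\mathbb Z^k).$$

Let $A_j$ be $k\times d$ matrices with entries in $[0,\varepsilon_j/r_j]$, to be chosen in Step 2. With $K:=k(d+2)$, define

$$W:=\{(\xi,\theta)\in[0,1]^{k+d}\mid N_j(\xi-A_j\theta)\le K\rho_j\ \text{ for all }j\ge j_0\}.$$

**Step 1. The function.** Set

$$h_j(x,\theta):=\max\Big\{0,\ \frac{r_j}4N_j(x'-A_j\theta)-\frac{r_j^2}{32}+K\delta_j\Big\},\qquad\tilde f:=\frac12|x|^2-\sup_{j\ge j_0}h_j.$$

Then $\tilde f$ is locally Lipschitz, and it is $K\varepsilon_{j_0}$-Lipschitz in $\theta$. Let $(v',\theta_0)\in W$ and put $\gamma:=|x-v|^m+|\theta-\theta_0|$. We have

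$$N_j(x'-A_j\theta)\le K\rho_j+|x-v|+K\varepsilon_j|\theta-\theta_0|/r_j.$$

Suppose that $h_j(x,\theta)>0$. The left side then exceeds $r_j/8-4K\rho_j$. For large $j_0$, this forces $|x-v|\ge r_j/20$ or $|\theta-\theta_0|\ge r_j^2$. In both cases $r_j^m\le20^m\gamma$. In particular, all $h_j$ vanish at $(v,\theta_0)$, and only large $j$ contribute when $\gamma$ is small.

Since $\frac r4t-\frac{r^2}{32}\le\frac12t^2$, every contributing index satisfies

$$h_j(x,\theta)\le\tfrac12|x-v|^2+2K\delta_j+K\varepsilon_j|\theta-\theta_0|\le\tfrac12|x-v|^2+3K\,20^m\varepsilon_j\gamma.$$

As $\tilde f_v(x,\theta)-\tilde f_v(v,\theta_0)=\frac12|x-v|^2-\sup_jh_j(x,\theta)$, this proves (7).

Now let $u^i$ be the $i$th coordinate vector, $i\le k$, and take $x=v+\frac{r_j}4u^i$. Then $N_j(x'-A_j\theta_0)\ge r_j/4-K\rho_j$, so $h_j(x,\theta_0)>r_j^2/32=\frac12|x-v|^2$. Hence $\tilde f_v(x,\theta_0)<\tilde f_v(v,\theta_0)$, which proves the last assertion of the theorem.

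**Step 2. The matrices.** From now on, $\lesssim$ allows a factor $r_j^{-o(1)}$ as $j\to\infty$, and we omit the index $j$ where convenient. For a dyadic number $t\in[r_{j+1},r_j]$, put $\hat t:=\max\{t,\rho\}$ and

$$\mathcal N(t):=\mathcal H^d\{\theta\mid|\theta|\le\sqrt d\,t,\ N_j(A_j\theta)\le3K\hat t\}.$$

Let $\beta:=\min\{k,d\}$. We choose $A_j$ so that, for all these $t$,

$$\mathcal N(t)\lesssim t^d(\hat t/r)^k+t^d\min\{1,\hat tr/t\}^\beta.\tag{8}$$

This is trivial for $d=0$. Otherwise, take the entries of $A_j$ independent and uniform in $[0,\varepsilon_j/r]$. For $\theta\ne0$, the coordinates of $A_j\theta$ are independent. Each has density $O(r/(\varepsilon_j|\theta|))$ on an interval of length $O(\varepsilon_j|\theta|/r)$. Therefore

$$\mathbb P\{N_j(A_j\theta)\le3K\hat t\}\lesssim(\hat t/r)^k+\min\{1,\hat tr/|\theta|\}^k.$$

Integration over $\theta$ gives (8) for the expectation of $\mathcal N(t)$. There are only $r_j^{-o(1)}$ values of $t$, so Markov's inequality yields one matrix that serves for all of them.

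**Step 3. The dimension.** Define $c_j(\theta)$ by rounding $\theta$ down to $\delta_j\mathbb Z^d$, applying $A_j$, and rounding the result down to $\rho_j\mathbb Z^k$. Let $g_j$ equal $(r_j/\rho_j)^k$ on

$$W_j:=\{(\xi,\theta)\mid\xi\in c_j(\theta)+[0,\rho_j)^k+r_j\mathbb Z^k\}$$

and vanish elsewhere. On $W_j$ we have $N_j(\xi-A_j\theta)\le K\rho_j$. The function $g_j$ has mean $1$ on every dyadic cube of side $r_j$, and it is constant on dyadic cubes of side $r_{j+1}\le\delta_j$. Hence $g_{j_0}\cdots g_l$ is the density of a probability measure $\mu_l$ on $[0,1)^{k+d}$. Any weak cluster point $\mu$ of these measures is carried by $W$.

Let $I$ be a dyadic cube of side $t\in[r_{j+1},r_j]$. Since $\prod_{i<j}(r_i/\rho_i)^k\lesssim1$, we have $\mu_l(I)\lesssim\int_Ig_j$ for all $l\ge j$. Each section of $W_j\cap I$ at a fixed $\theta$ has volume at most $\min\{t,\rho\}^k$. If the sections at $\theta$ and $\tilde\theta$ are nonempty, then $N_j(A_j(\theta-\tilde\theta))\le3K\hat t$. By (8),

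$$\mu_l(I)\lesssim(rt/\hat t)^k\mathcal N(t)\lesssim t^{k+d}+H(t),\qquad H(t):=(rt/\hat t)^k\,t^d\min\{1,\hat tr/t\}^\beta.$$

Put $s:=\alpha-(n-k)=d+\min\{2k/m,(k+d)/(m-1)\}\le k+d$. The function $H$ is a monomial in $t$ on each of $(0,\delta]$, $[\delta,\rho]$ and $[\rho,r]$, with exponent $k+d$ on the first interval. At the endpoints,

$$H(\delta)=r^{2k}\delta^d\lesssim\delta^s,\qquad H(\rho)=r^{k+\beta}\rho^d\lesssim\rho^s,\qquad H(r)\le r^{k+d}\le r^s.$$

Thus $\mu_l(I)\lesssim t^s$. Since $t\le r_j$, it follows that $\mu(B(\cdot,t))\le t^{s-o(1)}$ uniformly as $t\to0$. Now (F4) gives $\dim W\ge s$. □

## 4. Higher-Order Mond-Weir Type Duality

Fix $e\in\operatorname{int}C$ and $\nu_0\in C^{+i}$ with $\nu_0(e)=1$, and let $Y_0:=\ker\nu_0$. Every objective value lies on exactly one *reference line* $a+\mathbb Re$ with $a\in Y_0$. For $p=1$ the only reference line is $Y$.

For $v\in X$ and $b\in Z$, put $F_v(x):=F(x)-\langle v,x\rangle e$ and $G_b(x):=G(x)-b$. Consider

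$$(\mathrm{SOP})_{v,b}\qquad\operatorname{Min}_C\ F_v(x)\quad\text{s.t. }x\in E,\ G_b(x)\cap(-D)\ne\emptyset.$$

Let $M_b$ be the feasible set and $\mathcal E:=\operatorname{epi}(F_v,G_b)$. Thus $(x_0,y_0,0)\in\mathcal E$ means that $x_0\in M_b$ and $y_0\in F_v(x_0)+C$.

**Definition 3.** *Let $(x_0,y_0,0)\in\mathcal E$. In each item, $U$ denotes some neighborhood of $x_0$. The pair $(x_0,y_0)$ is:*

*(i) locally weakly efficient if $(F_v(M_b\cap U)-y_0)\cap(-\operatorname{int}C)=\emptyset$;*

*(ii) locally Benson proper efficient if $\operatorname{clcone}(F_v(M_b\cap U)+C-y_0)\cap(-C)=\{0\}$;*

*(iii) a strict local solution of order $m$ if it is locally weakly efficient and, for some $K>0$,*

$$|x-x_0|^m\le K(|y-y_0|+|z|)\quad\text{for all }(x,y,z)\in\mathcal E\text{ with }x\in U.\tag{9}$$

Condition (ii) forces $y_0\in F_v(x_0)$. For $z=0$, inequality (9) is strict efficiency of order $m$ in the sense of Jiménez [19]. It also controls infeasible points, as the essential local minimizers in [20] do.

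The dual problem of order $m$ is

$$\begin{aligned}(\mathrm{DSOP})^m_{v,b}\qquad\max\ &\tilde y\\ \text{s.t. }&\nu(y)+\omega(z)\ge0\quad\text{for all }(u,y,z)\in S^m_{\mathcal E}(\tilde x,\tilde y,\tilde z),\\&(\tilde x,\tilde y,\tilde z)\in\mathcal E,\quad\omega(\tilde z)\ge0,\\&\nu\in C^+,\quad\nu(e)=1,\quad\omega\in D^+.\end{aligned}$$

We will require $\nu\in C^{+i}$ whenever proper efficiency is at issue.

**Definition 4.** *The pair $(x_0,y_0)$ is an $m$-dual point, with multiplier $(\nu,\omega)$, if $(x_0,y_0,0,\nu,\omega)$ is feasible for $(\mathrm{DSOP})^m_{v,b}$. Its corank is the largest number of linearly independent vectors $u^i$ such that all $(u^i,0,0)$ belong to $S^m_{\mathcal E}(x_0,y_0,0)$ along one common sequence $t_j$.*

To apply Section 3, let $T:=Y_0\times Z$ and define

$$f(x,\theta):=\inf\{s\mid(x,a+se,b)\in\operatorname{epi}(F,G)\},\qquad\theta=(a,b)\in T.$$

Then

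$$s>f_v(x,a,b+z)\ \Longrightarrow\ (x,a+se,z)\in\mathcal E\ \Longrightarrow\ s\ge f_v(x,a,b+z).\tag{10}$$

Pairs $(\nu,\omega)$ with $\nu(e)=1$ correspond to linear forms $\ell$ on $T$ through $\nu(a+se)+\omega(z)=s+\ell(a,z)$.

**Lemma 2.** *Let $(x_0,y_0)$ be an $m$-dual point of corank at least $k$, with $y_0=a_0+s_0e$, and put $\theta_0:=(a_0,b)$. Then $x_0$ is an $m$-stationary point of $f$ for $(v,\theta_0)$, of corank at least $k$.*

**Proof.** By (10), $f_v(x_0,\theta_0)\le s_0$. Strict inequality would put $(0,-e,0)$ in the Studniarski set, contrary to $\nu(e)=1$. Hence equality holds. We claim that, for each $\varepsilon>0$,

$$f_v(x,\theta)\ge s_0-\ell(\theta-\theta_0)-\varepsilon(|x-x_0|^m+|\theta-\theta_0|)$$

near $(x_0,\theta_0)$. Suppose that this fails along $(x_j,\theta_j)\to(x_0,\theta_0)$, and put $t_j^m:=|x_j-x_0|^m+|\theta_j-\theta_0|>0$. Along a subsequence, $(x_j-x_0)/t_j\to u$ and $(\theta_j-\theta_0)/t_j^m\to(a,z)$. By (10),

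$$(u,\ a-(\ell(a,z)+\varepsilon)e,\ z)\in S^m_{\mathcal E}(x_0,y_0,0),$$

which violates the dual constraint. The claim gives (2) with $L=\|\ell\|+1$, and (3) follows from (10). □

**Lemma 3.** *Let $(x_0,y_0)$ be an $m$-dual point of corank zero, with multiplier $(\nu,\omega)$. Then it is a strict local solution of order $m$. If $\nu\in C^{+i}$ and $F$ is locally minorized, it is also locally Benson proper efficient.*

**Proof.** If (9) fails, there are $(x_j,y_j,z_j)\in\mathcal E$ with $t_j:=|x_j-x_0|\to0^+$ and $|y_j-y_0|+|z_j|=o(t_j^m)$. The corank is then positive. Thus (9) holds for some $U$.

Suppose that $x\in M_b\cap U$ and $y_0\in F_v(x)+\operatorname{int}C$. Then (9) gives $x=x_0$, so $(0,-e,0)$ lies in the Studniarski set. This is impossible, and the first assertion follows.

Next let $(x_j,y_j,0)\in\mathcal E$ with $x_j\in U$ and $t_j^m:=|y_j-y_0|\to0^+$. By (9), the sequence $(x_j-x_0)/t_j$ is bounded. The dual constraint therefore gives

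$$\liminf_j\ \nu(y_j-y_0)/|y_j-y_0|\ge0.\tag{11}$$

Under the additional assumptions, shrink $U$ so that $\mathcal A:=F_v(M_b\cap U)+C$ lies in a translate of $C$. Suppose that $\lambda_j(y_j-y_0)\to-c$, where $\lambda_j>0$, $y_j\in\mathcal A$ and $c\in C\setminus\{0\}$. If a subsequence of $\lambda_j$ tended to zero, we would get $-c\in C$. Hence $\inf\lambda_j>0$.

Choose $\varepsilon_j\to0^+$ with $-c+\varepsilon_j^2e-\lambda_j(y_j-y_0)\in C$. Adding $(1-\varepsilon_j)c$ shows that, for large $j$,

$$y_0+\lambda_j^{-1}\varepsilon_j(-c+\varepsilon_je)\in y_j+C\subseteq\mathcal A.$$

These points tend to $y_0$, so (11) gives $\nu(c)\le0$. This contradicts $\nu\in C^{+i}$. □

We first pass from solutions to dual points. With one parameter $\theta$, the expansion in Step 1 below is Krylov's parabolic form of Alexandrov's theorem [21].

**Theorem 3.** *(Multipliers and Epiderivatives) Let $\operatorname{epi}(F,G)$ be closed and $F$ be locally minorized. For almost every $(v,a,b)\in X\times Y_0\times Z$, the following holds at every locally weakly efficient pair $(x_0,y_0)$ of $(\mathrm{SOP})_{v,b}$ with $y_0\in a+\mathbb Re$.*

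*(i) For every $m\ge2$, the pair is an $m$-dual point. Its multiplier $(\nu,\omega)$ is unique and independent of $m$. If the pair is locally Benson proper efficient, then $\nu\in C^{+i}$.*

*(ii) There is a positive semidefinite matrix $A$ such that, at $(x_0,y_0,0)$,*

$$T^{\flat(2)}_{\mathcal E}=S^2_{\mathcal E}=\{(u,y,z)\mid\nu(y)+\omega(z)\ge Q(u)\},$$

$$T^{\flat(m)}_{\mathcal E}=S^m_{\mathcal E}=\{(0,y,z)\mid\nu(y)+\omega(z)\ge0\}\qquad(m\ge3).$$

*Here $Q(Ag):=\frac12\langle Ag,g\rangle$, and $Q:=+\infty$ off the range of $A$.*

*(iii) The epiderivative $ED_w^{\flat(m)}(F_v,G_b)(x_0,y_0,0)$ has as its domain the range of $A$ if $m=2$, and $\{0\}$ if $m\ge3$. Its value at $u$ is the hyperplane $\nu(y)+\omega(z)=Q(u)$.*

**Proof.** The hypotheses imply that $f$ is lower semicontinuous, that $f>-\infty$, and that the second implication in (10) is an equivalence. For a ball $U\subseteq X$ with rational center and radius, put

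$$V(v,\theta):=\max_{x\in U}\{\langle v,x\rangle-f(x,\theta)\}.$$

This function is upper semicontinuous and convex in $v$. It is finite exactly when $b$ belongs to a certain set that is stable under addition of $D$. The boundary of that set is null, so we discard it and work in the interior.

**Step 1. An expansion of $V$.** We claim that, for almost every $(v,\theta)$, there are $\bar x$, a positive semidefinite $A$ and a linear form $\ell$ with the following property. Whenever $t_j\to0^+$ and $\tau_j\to\tau$,

$$\Phi_j(g):=\frac{V(v+t_jg,\theta+t_j^2\tau_j)-V(v,\theta)-t_j\langle g,\bar x\rangle}{t_j^2}\longrightarrow\frac12\langle Ag,g\rangle+\ell(\tau)\tag{12}$$

locally uniformly in $g$.

The function $(a+se,b)\mapsto V(v,a,b)+s$ is nondecreasing with respect to $C\times D$, and this cone contains a basis. By (F5), $V$ is differentiable in $\theta$ almost everywhere, with derivative $\ell$. By the theorems of Egorov and Lusin, almost all points are covered by countably many compact sets $\mathcal K$ on which this differentiability is uniform and $\ell$ is continuous.

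By Fubini's theorem and (F5), almost every $(v,\theta)\in\mathcal K$ has two further properties. The point $v$ is a density point of the section of $\mathcal K$ at $\theta$. Also, $V(\cdot,\theta)$ has a second-order expansion at $v$, with gradient $\bar x$ and Hessian $A$.

At such a point, for each $g$ we can choose $g_j\to g$ with $(v+t_jg_j,\theta)\in\mathcal K$. Then $\Phi_j(g_j)$ has the limit in (12). Apply this at the origin and at the vertices of large simplices. Since the $\Phi_j$ are convex, they are locally uniformly bounded, and hence locally uniformly Lipschitz. This proves (12).

**Step 2. The second order.** Discard the null sets for all rational balls. Let $y_0=a+s_0e$ and $\theta=(a,b)$. Local weak efficiency means that $x_0$ is a local minimizer of $f_v(\cdot,\theta)$ with value $s_0$. Choose $U$ so that $x_0\in\operatorname{int}U$ is a minimizer on $U$. Then $V(v,\theta)=-s_0$ and $\bar x=x_0$. Let $(\nu,\omega)$ correspond to $\ell$, and use coordinates $(\tau,s)\in T\times\mathbb R$ for $(y,z)$.

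If $(u,\tau,s)\in S^2_{\mathcal E}$ is the limit of $(u_j,\tau_j,s_j)$ as in Definition 1, then $\Phi_j(g)\ge\langle g,u_j\rangle-s_j$. By (12),

$$s+\ell(\tau)\ge\sup_g\{\langle g,u\rangle-\tfrac12\langle Ag,g\rangle\}=Q(u).$$

Conversely, fix $g$, $\tau$ and any $t_j\to0^+$, and take $\tau_j=\tau$. Let $x_0+t_ju_j$ attain the maximum defining $V(v+t_jg,\theta+t_j^2\tau)$. Then $u_j\in\partial\Phi_j(g)$, so (12) gives $u_j\to Ag$. Moreover,

$$\frac{f_v(x_0+t_ju_j,\theta+t_j^2\tau)-s_0}{t_j^2}=\langle g,u_j\rangle-\Phi_j(g)\longrightarrow Q(Ag)-\ell(\tau).\tag{13}$$

Since $\mathcal E$ is stable under increasing $s$, this proves (ii) for $m=2$. The inclusion $\{0\}\times C\times D\subseteq S^2_{\mathcal E}$ gives $\nu\in C^+$ and $\omega\in D^+$.

**Step 3. Higher orders.** Since $Q(u)>0$ for $u\ne0$, the pair is a $2$-dual point of corank zero. By Lemma 3, (9) holds with exponent $2$.

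Let $m\ge3$ and $(u,y,z)\in S^m_{\mathcal E}$. Then $t_j|u_j|=O(t_j^{m/2})$, so $u=0$. Using the sequence $t_j^{m/2}$ and passing to a subsequence, we find $(\tilde u,y,z)\in S^2_{\mathcal E}$ for some $\tilde u$. Hence $\nu(y)+\omega(z)\ge0$. The same substitution shows that $(0,y,z)\in T^{\flat(2)}_{\mathcal E}$ implies $(0,y,z)\in T^{\flat(m)}_{\mathcal E}$. This completes (ii), and (iii) follows at once.

Every multiplier is nonnegative on the half-space $\nu(y)+\omega(z)\ge0$, so the normalization makes it equal to $(\nu,\omega)$.

Finally, suppose that $\nu(c)=0$ for some $c\in C\setminus\{0\}$, and write $-c=a'+s'e$. Apply (13) with $g=0$ and $\tau=(a',0)$. This gives $x_j\to x_0$ in $M_b$ with $y_0+t_j^2(-c+o(1))\in F_v(x_j)+C$. Thus the pair is not locally Benson proper efficient. □

The main result goes in the opposite direction.

**Theorem 4.** *(Converse Duality) Let $E$, $F$ and $G$ be arbitrary, let $\Theta\subseteq Y_0\times Z$ be an affine subspace of dimension $d$, and let $1\le k\le n$. Let $\Sigma_k$ be the set of $(v,a,b)\in X\times\Theta$ for which $(\mathrm{SOP})_{v,b}$ has an $m$-dual point of corank at least $k$ with $y_0\in a+\mathbb Re$.*

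*(i) We have $\mathcal H^\alpha(\Sigma_k)=0$, with $\alpha$ given by (1). In particular,*

$$\mathcal H^{\,n-1+\frac1{m-1}}(\Sigma_1)=0\ \text{ if }d=0,\qquad\mathcal H^{\,n+d-1+\frac2m}(\Sigma_1)=0\ \text{ if }d\ge1.$$

*(ii) If $(v,a,b)\in(X\times\Theta)\setminus\Sigma_1$, then every $m$-dual point with $y_0\in a+\mathbb Re$ is a strict local solution of order $m$. It is locally Benson proper efficient if, in addition, $\nu\in C^{+i}$ and $F$ is locally minorized.*

*(iii) The exponent is optimal for all $n,d,k,m$. For $p=d+1$, $q=0$ and $\Theta=Y_0$, there is a locally Lipschitz $F$ with compact values and with the following property. For a set of parameters of dimension $\alpha$, some $m$-dual point on the reference line has corank at least $k$ and multiplier $\nu\in C^{+i}$, but is not locally weakly efficient.*

**Proof.** Part (i) follows from Lemma 2 and Theorem 1. Part (ii) is Lemma 3.

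For (iii), identify $Y_0$ with $\mathbb R^d$, take $\tilde f$ and $W$ from Theorem 2, and put

$$F(x):=\{a+\tilde f(x,a)e\mid a\in[-2,2]^d\}.$$

There is $K$ with $|c-\nu_0(c)e|\le K\nu_0(c)$ for all $c\in C$. Choose $\tilde f$ to be $(1/K)$-Lipschitz in its second variable. If $a+se=a'+\tilde f(x,a')e+c$ with $c\in C$, then

$$s=\tilde f(x,a')+\nu_0(c)\ge\tilde f(x,a')+|a-a'|/K\ge\tilde f(x,a).$$

Hence $f=\tilde f$ for $a\in[-2,2]^d$.

Let $(v',a)\in W$. By (7) and (10), the pair $(v,\ a+\tilde f_v(v,a)e)$ is an $m$-dual point with multiplier $\nu_0$. By Theorem 2, it has corank at least $k$ and is not locally weakly efficient. These parameters form a copy of $W\times\mathbb R^{n-k}$. Its dimension is at least $\alpha$, and equals $\alpha$ by (i). □

**Corollary 1.** *Let $d:=p+q-1$.*

*(i) If $d\ge1$, then for almost every $v$ the conclusion of Theorem 4(ii) holds for all $(a,b)$ outside an $\mathcal H^{d-1+2/m}$-null set.*

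*(ii) If $m\ge2d+2$, then for almost every $v$, every $m$-dual point for every right-hand side $b$ has corank at most $d$.*

*(iii) Let $\operatorname{epi}(F,G)$ be closed and $F$ be locally minorized. For almost every $(v,a,b)$ and every $m\ge2$, a pair with $y_0\in a+\mathbb Re$ is locally Benson proper efficient if and only if it is an $m$-dual point with $\nu\in C^{+i}$.*

**Proof.** Apply Theorem 4 with $\Theta=Y_0\times Z$. Part (i) follows from (F2). For (ii), we may assume $d+1\le n$. With $k=d+1$ we have $\alpha\le n$, so the projection of $\Sigma_{d+1}$ to $X$ is null. Part (iii) combines Theorems 3 and 4. □

**Remark 2.** If $n\ge k+d$, the exponent is also attained by an ordinary nonlinear program with $d$ bound constraints. Let $x''$ denote the last $d$ coordinates of $x$. Take $C=\mathbb R_+$, $e=1$, $D=\mathbb R^d_+$, $F(x)=\{\tilde f(x,x'')\}$ and $G(x)=\{x''\}$. Suppose that $(v',b)\in W$ and $\omega:=v''-b\in\operatorname{int}D$. Put $x_0:=v-(0,\omega)$, and let $y_0$ be its objective value.

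For $(x,y,z)\in\mathcal E$, the slack $\zeta:=z-(x''-b)$ lies in $D$. Applying (7) with $x_0$ in place of $v$ gives

$$y-y_0+\langle\omega,z\rangle\ge\langle\omega,\zeta\rangle-o(|x-x_0|^m+|z|+|\zeta|)\ge-o(|x-x_0|^m+|z|).$$

Thus $(x_0,y_0)$ is an $m$-dual point, although the feasible points $x_0+\frac{r_j}4u^i$, $i\le k$, have smaller objective values.

**Remark 3.** Theorem 3 makes nonglobal local solutions dual feasible, so weak duality cannot hold generically. For $p\ge2$, that theorem says nothing about efficient values that lie on a null set of reference lines. Theorem 4 with $d=0$ applies to any prescribed line.

The last two examples show that Theorem 4 needs both changes made to the dual of [7].

**Example 1.** *Adjacent sets cannot replace Studniarski sets.* Let $r_j=2^{-j!}$, $E=\{\sum_{j\ge2}\epsilon_jr_j\mid\epsilon_j\in\{0,1\}\}$, $F(x)=\{0\}$, $C=\mathbb R_+$ and $q=0$. Take $t_j=r_j/j$. For large $j$, every point of $E$ within $O(t_j)$ of $x_0\in E$ is within $2r_{j+1}=o(t_j^m)$ of it. Hence the adjacent set at $(x_0,F_v(x_0))$ is $\{0\}\times\mathbb R_+$ for all $x_0$, $v$ and $m$. Every point of $E$ is therefore feasible for the dual of [7]. For $v\ne0$, only the points whose digits are eventually constant can be local minimizers.

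**Example 2.** *The constraint value zero cannot be replaced by a point of $G_b(x_0)\cap(-D)$.* Let $E=\mathbb R$, $F(x)=\{-x^2\}$, $G(x)=\{(x-1,-x-1)\}$, $C=\mathbb R_+$, $e=1$ and $D=\mathbb R^2_+$. For $(v,b)$ near zero, $x_0=-v/2$ is a strictly feasible maximizer of $F_v$. In the Studniarski set at $(x_0,F_v(x_0),G_b(x_0))$, the two constraints force $t_j|u_j|=O(t_j^m)$, and hence $y\ge0$. Thus $\nu=1$ and $\omega=0$ are dual feasible at every order, for an open set of parameters.

## References

1. Mond, B.; Weir, T. Generalized concavity and duality. In *Generalized Concavity in Optimization and Economics*; Academic Press: New York, 1981; pp. 263–279.
2. Li, S.J.; Teo, K.L.; Yang, X.Q. Higher order Mond-Weir duality for set-valued optimization. *J. Comput. Appl. Math.* **2008**, *217*, 339–349.
3. Chen, C.R.; Li, S.J.; Teo, K.L. Higher order weak epiderivatives and applications to duality and optimality conditions. *Comput. Math. Appl.* **2009**, *57*, 1389–1399.
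4. Wang, Q.L.; Li, S.J.; Chen, C.R. Higher-order generalized adjacent derivative and applications to duality for set-valued optimization. *Taiwan. J. Math.* **2011**, *15*, 1021–1036.
5. Studniarski, M. Necessary and sufficient conditions for isolated local minima of nonsmooth functions. *SIAM J. Control Optim.* **1986**, *24*, 1044–1049.
6. Anh, N.L.H. Higher-order optimality conditions in set-valued optimization using Studniarski derivatives and applications to duality. *Positivity* **2014**, *18*, 449–473.
7. He, L.; Wang, Q.-L.; Wen, C.-F.; Zhang, X.-Y.; Li, X.-B. A kind of new higher-order Mond-Weir type duality for set-valued optimization problems. *Mathematics* **2019**, *7*, 372.
8. Spingarn, J.E.; Rockafellar, R.T. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **1979**, *4*, 425–430.
9. Drusvyatskiy, D.; Ioffe, A.D.; Lewis, A.S. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **2016**, *26*, 513–534.
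10. Drusvyatskiy, D.; Lewis, A.S. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* **2011**, *139*, 2519–2527.
11. Federer, H. *Geometric Measure Theory*; Springer: New York, 1969.
12. Ichiki, S. A refined transversality theorem on linear perturbations and its applications. arXiv:2101.00854.
13. Alberti, G.; Ambrosio, L.; Cannarsa, P. On the singularities of convex functions. *Manuscripta Math.* **1992**, *76*, 421–435.
14. Azagra, D.; Ferrera, J.; Gómez-Gil, J. Nonsmooth Morse-Sard theorems. *Nonlinear Anal.* **2017**, *160*, 53–69.
15. Heinonen, J. *Lectures on Analysis on Metric Spaces*; Springer: New York, 2001.
16. Falconer, K. *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed.; Wiley: Chichester, 2003.
17. Rockafellar, R.T.; Wets, R.J.-B. *Variational Analysis*; Springer: Berlin, 1998.
18. Chabrillac, Y.; Crouzeix, J.-P. Continuity and differentiability properties of monotone real functions of several real variables. *Math. Program. Stud.* **1987**, *30*, 1–16.
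19. Jiménez, B. Strict efficiency in vector optimization. *J. Math. Anal. Appl.* **2002**, *265*, 264–284.
20. Benko, M.; Gfrerer, H.; Ye, J.J.; Zhang, J.; Zhou, J. Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems. arXiv:2203.10015.
21. Krylov, N.V. *Nonlinear Elliptic and Parabolic Equations of the Second Order*; Reidel: Dordrecht, 1987.
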